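# The Hardness of Learning to Optimize Entropy and Rank Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributional optimization from samples, an algorithm observes the values of random sets and must then pick the best of $m$ new ones. The task is equivalent to learning, and for any class of functions with short descriptions it can be solved almost exactly from polynomially many samples. We show that solving it efficiently can cost a polynomial factor, even for the entropy of linear measurements of independent bits. Under the Ring-LWE assumption, no polynomial-time algorithm picks the better of two candidates to within a factor of $n^c$, for a constant $c>0$. For rank functions of binary matrices we prove unconditional bounds: a factor of $n^{1/4-\gamma}$ is out of reach for statistical query algorithms, and for linear scores over any fixed feature map, unless their complexity exceeds $2^{n^\gamma}$.

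## 1. Introduction

Entropy is one of the basic examples of a submodular function (Fujishige, 1978), and it is the standard objective for choosing sensors, features and experiments (Krause & Guestrin, 2005). Given its values, the greedy algorithm maximizes it under a cardinality constraint to within a constant factor (Nemhauser et al., 1978). In the special case of matrix rank, the greedy algorithm is exact.

When the objective is known only through data, such guarantees can disappear (Balkanski et al., 2017). Rosenfeld et al. (2018) responded with a criterion under which training and evaluation use the same distribution. We write it with ratios $\alpha\ge1$.

**Definition 1** ($\alpha$-DOPS, Rosenfeld et al. (2018)). *An algorithm receives $M$ labeled samples $(S,f(S))$ with $S\sim\mathcal D$, followed by unlabeled candidates $\mathcal T\sim\mathcal D^m$, and selects $\hat S\in\mathcal T$. It is an **$\alpha$-DOPS algorithm** for a class $\mathcal F$ of set functions on $[n]$ if $M\in\mathrm{poly}(n,m,1/\epsilon,1/\delta)$ and, for all $f\in\mathcal F$ and all $\mathcal D$, with probability at least $1-\delta$ over the training,*

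$$\mathbb P_{\mathcal T}\Big[\alpha f(\hat S)\ge\max_{S\in\mathcal T}f(S)\Big]\ge1-\epsilon .$$

They showed that DOPS is equivalent to PMAC learning, which asks for an $\alpha$-approximation of $f$ on most sets (Balcan & Harvey, 2011). They also gave efficient algorithms for several parametric classes, by finding features in which the functions become linear. Their paper closes by suggesting that many more classes have such structure, and by asking whether good optimization properties can make a seemingly hard class efficiently learnable.

These are questions about running time, since a class with short descriptions never needs many samples. The best polynomial-time ratio published for monotone submodular functions is $O(\sqrt n)$ (Balcan & Harvey, 2011). The same work proves a lower bound of $\tilde\Omega(n^{1/3})$ and a cryptographic version of it. Its matroids, however, are made by prescribing the ranks of superpolynomially many sets, and do not come with a matrix or a probabilistic model. For submodular classes that do, the hardness results we know concern nearly exact learning (Feldman & Kothari, 2014) or proper learning (Bhaskar & Kumar, 2019). To our knowledge, an efficient constant-factor algorithm for entropy or matrix rank had not been ruled out.

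Our main result rules it out for entropy, by a polynomial margin. We consider sensors that each report a weighted sum of independent bits modulo a small prime. With unbounded time, the entropy of such sensors can be optimized from samples with ratio arbitrarily close to 1. In polynomial time, **no algorithm achieves ratio $n^c$**, assuming Ring-LWE with a subexponential modulus (Theorem 1). There is no restriction on the algorithm or on its hypothesis.

Our second result needs no assumption, and holds when every modulus is 2. The function is then the rank of a set of binary vectors, which is easy to evaluate and to maximize exactly. We show that ratio $n^{1/4-\gamma}$ requires exponentially many statistical queries (Theorem 2) and exponentially many features (Theorem 3). Hence no choice of a fixed representation of subexponential size extends the linearization method of Rosenfeld et al. to this class.

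The usual way to prove hardness of learning is to place a decryption circuit inside the target (Kearns & Valiant, 1994). Submodularity obstructs this: one element can change the value only by its own small entropy, so a polynomial gap requires almost every element of a low-valued set to be redundant. We obtain this redundancy from evaluations of a random polynomial. Many evaluations along a curve reveal little about the polynomial, while equally many at random points reveal all of it. The main observation is that the noise in a Ring-LWE sample is an arithmetic analogue of such a curve, and that each of its points can be decrypted from $O(\log n)$ bits of the sample.

Several ingredients come from elsewhere. The count behind the redundancy is the one used in list decoding (Sudan, 1997) and in its arithmetic versions (Goldreich et al., 2000; Cohn & Heninger, 2015). Hiding curves by secret permutations was proposed for private information retrieval (Boyle et al., 2017; Canetti et al., 2017), with statistical query evidence given by Boyle et al. (2019). Lin et al. (2023) later based that primitive on Ring-LWE. Dughmi et al. (2024) constructed pairwise independent sets of low rank in linear matroids, for a different purpose.

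## 2. Distributional optimization of entropy

In this section we separate the sample complexity of DOPS from its running time. We first record that few samples suffice. We then give a sufficient condition for hardness, and construct entropy functions that satisfy it. Logarithms are in base 2.

**Definition 2.** *Let $Z$ be uniform on $\{0,1\}^n$. For $i\in[n]$, let $X_i=\langle w_i,Z\rangle \bmod p_i$, where $p_i\le n$ is prime and $w_i\in\mathbb F_{p_i}^n$. The class $\mathcal E$ consists of the functions*

$$f(S)=H\big((X_i)_{i\in S}\big).$$

*The subclass in which every $p_i=2$ is denoted $\mathcal B$.*

These functions are monotone and submodular, and $f(S)$ is also the information that the sensors in $S$ provide about $Z$. In $\mathcal B$, $f(S)$ is the rank of $\{w_i:i\in S\}$ over $\mathbb F_2$.

Entropies can be irrational, so labels are rounded down to $\ell\ge0$ binary digits after the point. For $\mathcal B$ this changes nothing.

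### 2.1. If time is unbounded then $\mathcal E$ is in DOPS

The following is the Occam argument of Blumer et al. (1987).

**Proposition 1.** *With $M=O\big(\frac m\epsilon(n^2\log n+\log\frac1\delta)\big)$ samples, $\mathcal E$ has a $(1+2^{-\ell})$-DOPS algorithm and $\mathcal B$ has a $1$-DOPS algorithm.*

*Proof.* There are at most $n^{n(n+1)}$ functions in the class. Choose one whose rounded values agree with all the samples, and select a candidate of largest rounded value under it.

By a union bound over the class, with probability $1-\delta$ its rounded values agree with those of $f$ outside a set of probability $\epsilon/m$. They then agree on all of $\mathcal T$ with probability $1-\epsilon$, in which case $f(\hat S)>\max_{\mathcal T}f-2^{-\ell}$. For integer-valued $f$, the choice is optimal.

In general, if $w_i$ has a nonzero coordinate, then $X_i$ is uniform on two values given all the other bits of $Z$. Every nonzero value of $f$ is therefore at least 1. So either all candidates have value 0 or $f(\hat S)\ge1$, and the ratio follows. □

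### 2.2. If low sets look random then DOPS is hard

Consider functions $f_s$ indexed by a random key $s$, distributions $\mathcal L_s$, an efficiently samplable distribution $\mathcal U$ that does not depend on $s$, and known integers $\mathrm{lo}$ and $\mathrm{hi}$. We call these an **$\alpha$-gap ensemble** if the following conditions hold.

1. Every $S$ in the support of $\mathcal L_s$ has rounded label $\mathrm{lo}$ and satisfies $\alpha f_s(S)<\mathrm{hi}$.
2. Uniformly in $s$, we have $\mathbb P_{S\sim\mathcal U}[f_s(S)\neq\mathrm{hi}]\le n^{-\omega(1)}$.
3. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing independent samples of $\mathcal L_s$, for one random $s$, from independent samples of $\mathcal U$.

We say that an algorithm *fails* if $\alpha f(\hat S)<\max_{\mathcal T}f$.

**Lemma 1.** *Fix $m\ge2$ and a dyadic rational $\rho\in(0,1)$. Given an $\alpha$-gap ensemble, let $\mathcal D_s=\rho\,\mathcal U+(1-\rho)\mathcal L_s$. On $(f_s,\mathcal D_s)$, every polynomial-time algorithm fails with probability at least*

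$$1-\rho-(1-\rho)^m-o(1),$$

*where the probability is over $s$, the samples, the candidates and the algorithm's coins.*

*Proof.* We build a distinguisher with access to a source $\mathcal O\in\{\mathcal L_s,\mathcal U\}$. For each training set and each candidate, it tosses a coin with heads probability $\rho$. On heads it draws the set from $\mathcal U$, and on tails from $\mathcal O$. Training sets receive the label $\mathrm{hi}$ on heads and $\mathrm{lo}$ on tails. The distinguisher runs the algorithm and outputs the coin of the selected candidate.

If $\mathcal O=\mathcal U$, the candidates' coins are independent of everything the algorithm sees. The output is then tails with probability $1-\rho$. By condition 3, it is tails with probability at least $1-\rho-o(1)$ when $\mathcal O=\mathcal L_s$.

In the latter case, conditions 1 and 2 show that with probability $1-o(1)$ all labels are correct and all heads candidates have value $\mathrm{hi}$. On this event the run is a true run on $(f_s,\mathcal D_s)$. Selecting a tails candidate is then a failure unless all $m$ coins are tails, which has probability $(1-\rho)^m$. □

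### 2.3. An entropy function that detects small ring elements

Let $k\ge8$ be a power of two, and let $R=\mathbb Z[x]/(x^k+1)$. Norms of elements of $R$ refer to their $k$ coefficients. Multiplication by $x$ permutes the coefficients up to sign, so

$$\|ce\|_\infty\le\|c\|_\infty\|e\|_1. \tag{1}$$

Let $Q$ be a product of distinct primes $p\equiv1\pmod{2k}$. Modulo each of them, $x^k+1$ has $k$ distinct roots. Evaluation at one of these roots is a ring homomorphism $\sigma:R\to\mathbb F_{p_\sigma}$, which we call a *slot*. By the Chinese remainder theorem, the slots together give an isomorphism

$$R/QR\;\cong\;\prod_\sigma\mathbb F_{p_\sigma},\qquad \prod_\sigma p_\sigma=Q^k. \tag{2}$$

A polynomial of low degree has few roots. We need the standard analogue for small elements of $R$.

**Lemma 2.** *If $c\in R$ is nonzero, then $\prod_{\sigma:\,\sigma(c)=0}p_\sigma\le\|c\|_1^k$.*

*Proof.* Multiplication by $c$ has determinant $\prod_\zeta c(\zeta)$, where $\zeta$ ranges over the complex roots of $x^k+1$. This is nonzero, because $x^k+1$ is irreducible over $\mathbb Q$. Hence $|R/cR|=\prod_\zeta|c(\zeta)|\le\|c\|_1^k$. By (2), the map from $R$ to the product of the fields in which $c$ vanishes is onto. Its kernel contains $cR$, so this product has at most $|R/cR|$ elements. □

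Fix integers $d\ge2$ and $\beta\ge\log k$ such that

$$\log Q\ge15\,d^2\beta,\qquad p\ge d^2\ \text{ for every prime } p\mid Q, \tag{3}$$

and put $h=d\beta$.

**The hidden variable.** Let $P(y)=c_0+c_1y+\dots+c_dy^d$ be a random polynomial over $R$. The coefficients of $c_0$ are uniform in $\{0,\dots,2^{4h}-1\}$, those of $c_1,\dots,c_d$ are uniform in $\{0,\dots,2^h-1\}$, and all are independent. Their binary digits form a uniform string $Z$ of length $N=(d+4)kh$.

**The sensors.** The ground set consists of all triples $(\sigma,u,v)$, where $\sigma$ is a slot and $u,v\in\mathbb F_{p_\sigma}$. Thus $n=k\sum_{p\mid Q}p^2$. For a key $s\in R/QR$, define

$$X_{(\sigma,u,v)}=\sum_{j=0}^d\sigma(c_j)\,\big(v-u\,\sigma(s)\big)^j\ \in\mathbb F_{p_\sigma}. \tag{4}$$

For fixed $s$, this is a linear form in the bits of $Z$ modulo $p_\sigma$. We have $N\le k\log Q\le n$ and $p_\sigma\le n$. After padding $Z$ with unused bits, the entropy function $f_s$ of these sensors belongs to $\mathcal E$.

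**The sets.** For $a,b\in R/QR$, let

$$S(a,b)=\{(\sigma,\sigma(a),\sigma(b)):\sigma\text{ a slot}\}.$$

This set can be computed without the key.

The next two lemmas compute its value. The large range of $c_0$ serves to make the first value essentially independent of $e$, so that labels reveal nothing about $e$.

**Lemma 3.** *If $b=as+e$ with $e\in R$ and $\|e\|_1\le2^\beta$, then*

$$4kh\le f_s(S(a,b))<4kh+2^{-h}.$$

*Proof.* By (4), the sensor of $S(a,b)$ in slot $\sigma$ reports $\sigma(P(e))$. By (2), the sensors together are equivalent to $P(e)\bmod Q$.

Write $P(e)=c_0+W$, where $W=\sum_{j\ge1}c_je^j$. By (1),

$$\|W\|_\infty\le2^h\sum_{j=1}^d2^{\beta j}\le2^{2h+1}.$$

Each coefficient of $P(e)$ thus lies in a fixed interval containing $2^{4h}+2^{2h+2}$ integers. This number is less than $Q$, so reduction modulo $Q$ loses no information, and $f_s(S(a,b))=H(c_0+W)$.

Since $c_0$ and $W$ are independent, $H(c_0+W)\ge H(c_0)=4kh$. Bounding entropy by the logarithm of the support size gives

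$$H(c_0+W)\le4kh+k\log(1+2^{2-2h})\le4kh+6k\,2^{-2h}.$$

Finally, $2^h\ge k^2>6k$. □

**Lemma 4.** *For every $s$, if $(a,b)$ is uniform, then $f_s(S(a,b))=(d+4)kh$ with probability at least $1-2^{-k}$.*

*Proof.* It suffices to show that the sensors in $S(a,b)$ determine $Z$. The points $y_\sigma=\sigma(b-as)$ are independent and uniform by (2).

Two distinct values of $Z$ give polynomials whose difference $G=\sum_jg_jy^j$ is nonzero and has $\|g_j\|_1\le k2^{4h}$ for all $j$. There are at most $3^N$ such differences. The two values produce the same readings exactly when

$$\sum_j\sigma(g_j)\,y_\sigma^j=0\quad\text{for every }\sigma. \tag{5}$$

Fix $G$ and an index $j$ with $g_j\ne0$. In each slot with $\sigma(g_j)\ne0$, the left side of (5) is a nonzero polynomial in $y_\sigma$ of degree at most $d$. It vanishes with probability at most $d/p_\sigma\le p_\sigma^{-1/2}$. By independence, (2) and Lemma 2, the probability of (5) is at most

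$$\prod_{\sigma:\,\sigma(g_j)\neq0}p_\sigma^{-1/2}\le\Big(\frac{k2^{4h}}{Q}\Big)^{k/2}.$$

A union bound over $G$, using $3^N\le2^{2N}$, gives total probability at most $2^{-k}$ provided that

$$\log Q\ge4(d+4)h+4h+\log k+2 .$$

Since $\log k+2\le h$ and $d\ge2$, the right side is at most $(4d+21)h\le15dh$. The condition therefore follows from (3). □

### 2.4. If Ring-LWE is hard then $\mathcal E$ is not efficiently in DOPS

The Ring-LWE problem (Lyubashevsky et al., 2013) is specified by $k$, $Q$ and a noise distribution $\chi$ on $R$. A key $s\in R/QR$ is drawn uniformly once. The task is to distinguish independent pairs $(a,as+e)$, with $a$ uniform and $e\sim\chi$, from uniform pairs. We call the problem *hard* if every $\mathrm{poly}(k)$-time algorithm has advantage $o(1)$. The distribution $\chi$ may itself be drawn at random along with $s$.

**Assumption 1.** *There are a constant $\kappa\in(0,1]$ and a positive integer $C$ such that Ring-LWE is hard for some efficiently computable moduli $Q$ and some noise distributions $\chi$ of the following form. The modulus is a product of $L=\lceil k^\kappa\rceil$ distinct primes $p\equiv1\pmod{2k}$ with $p\le k^C$, and $\chi$ is supported on elements with $\|e\|_1\le k^C$.*

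This is Ring-LWE with a subexponential modulus. Products of small split primes are the usual moduli in homomorphic encryption (Gentry et al., 2012), and reductions from worst-case problems on ideal lattices are known for every modulus (Peikert et al., 2017). Any positive $\kappa$ suffices for us.

**Theorem 1.** *Under Assumption 1, there is a constant $c>0$ such that the following hold for labels with any precision $\ell\le n^c$.*

- *No polynomial-time algorithm is an $n^c$-DOPS algorithm for $\mathcal E$, even for $m=2$ and $\epsilon=\delta=1/10$.*
- *For every fixed $m\ge2$, every polynomial-time algorithm has instances on which it selects an $n^c$-approximate candidate with probability only $O(\log m/m)$.*
- *$\mathcal E$ is not $n^c$-PMAC-learnable in polynomial time by any efficiently evaluable hypotheses.*

*Proof.* Take $\beta=C\log k$ and $d=\lfloor\sqrt{L/(15C)}\rfloor$, with $k$ large enough that $d\ge2$. Every prime factor of $Q$ exceeds $2k$. Hence $\log Q\ge L\log k\ge15d^2\beta$ and $p>k\ge d^2$, so (3) holds.

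We have $k\le n\le k^{2C+2}$ and $d=\Theta(k^{\kappa/2})$. Fix any positive $c<\kappa/(4C+4)$. For large $k$, we get $n^c\le d/4$ and $\ell\le h$.

Let $\mathcal L_s$ be the law of $S(a,as+e)$, and let $\mathcal U$ be the law of $S(a,b)$ for uniform $(a,b)$. Set $\mathrm{lo}=4kh$ and $\mathrm{hi}=(d+4)kh$. We check the three conditions for an $n^c$-gap ensemble.

By Lemma 3, a set in the support of $\mathcal L_s$ has rounded label exactly $\mathrm{lo}$. It also satisfies

$$n^cf_s(S)\le\tfrac d4(4kh+1)<(d+4)kh,$$

which is condition 1. Condition 2 is Lemma 4. Condition 3 follows from Assumption 1, since $S(a,b)$ is computable from $(a,b)$ in polynomial time.

Lemma 1 with $m=2$ and $\rho=1/2$ now gives failure probability at least $1/4-o(1)$ on average over $s$, and hence for some $s$. A DOPS algorithm fails with probability at most $\epsilon+\delta=1/5$. This proves the first claim.

For the second, choose a dyadic $\rho\in[\ln m/m,\,2\ln m/m]$. Lemma 1 bounds the success probability by $\rho+1/m+o(1)$.

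For the third, we use the reduction of Rosenfeld et al. (2018). A PMAC learner outputs, with probability $9/10$, a function $\tilde f$ with $\tilde f\le f\le n^c\tilde f$ outside a set of probability $1/20$. Selecting the candidate with the larger value of $\tilde f$ would contradict the first claim. □

**Polynomial moduli.** For a constant ratio $\alpha$, the proof needs only $d=\lceil4\alpha\rceil$, and so only a constant number of primes. Hardness of Ring-LWE for every constant $L$, where the modulus is polynomial in $k$, therefore rules out every constant ratio.

**The source of the hardness.** These instances do not rely on entropy being hard to compute. Given $s$, one can recover $(a,b)$ from a candidate and test whether $b-as$ is small. A small circuit thus selects an almost optimal candidate with overwhelming probability. What is hard is to find such a rule from data.

## 3. Unconditional Bounds for Matrix Rank

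The construction above uses many primes. In this section we replace the ring $R$ by polynomials over a binary field. This yields functions in $\mathcal B$ and a larger gap. Ring-LWE is no longer available to hide the curves, so we use random permutations, and we prove lower bounds for two broad families of algorithms.

### 3.1. Hidden curves

Let $q=2^w$. Fix integers $K\ge1$ and $B\ge2$ with $KB^2\le q/16$, and put

$$\Lambda=(q/2)^K,\qquad \mathrm{lo}=wK(2B-1),\qquad\mathrm{hi}=wKB^2 .$$

Note that $\mathrm{hi}/\mathrm{lo}>B/2$.

Let $\mathcal P$ be the space of polynomials $P(x,y)$ over $\mathbb F_q$ with degree less than $KB$ in $x$ and less than $B$ in $y$. Its dimension over $\mathbb F_2$ is $\mathrm{hi}$. The ground set is $\mathbb F_q\times\mathbb F_q\times[w]$, so $n=q^2w$.

The key $\pi=(\pi_t)_{t\in\mathbb F_q}$ consists of independent uniform permutations of $\mathbb F_q$. Element $(t,u,j)$ is the $\mathbb F_2$-linear functional that maps $P$ to the $j$-th coordinate of $P(t,\pi_t(u))$ in a fixed basis. Let $f_\pi\in\mathcal B$ be the rank function of these functionals.

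For $U\subseteq\mathbb F_q$ and $u\in\mathbb F_q^U$, let

$$S(U,u)=\{(t,u_t,j):t\in U,\ j\in[w]\}.$$

In both of our distributions, $U$ is a uniform subset of size $q/2$. Under $\mathcal U$, the word $u$ is uniform. Under $\mathcal L_\pi$, we take $u_t=\pi_t^{-1}(e(t))$ for a uniform monic polynomial $e$ of degree $K$.

**Lemma 5.** *For every $\pi$, we have $f_\pi=\mathrm{lo}$ on the support of $\mathcal L_\pi$, and $\mathbb P_{\mathcal U}[f_\pi\ne\mathrm{hi}]\le\Lambda^{-2}$.*

*Proof.* For $i<KB$ and $j<B$, the polynomials $x^ie(x)^j$ have degrees $i+Kj$. These are exactly the nonnegative integers below $K(2B-1)$. So $P(x,e(x))$ ranges over all polynomials of degree less than $K(2B-1)$. Evaluation on $U$ is injective on this space, which proves the first claim.

For the second, fix a nonzero $P\in\mathcal P$. The polynomial $P(t,\cdot)$ is identically zero for fewer than $KB$ values of $t$. For any other $t$, it vanishes at a uniform point with probability at most $B/q\le q^{-1/2}$. The probability that some nonzero $P$ is annihilated by the whole set is therefore at most

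$$q^{KB^2}q^{-(q/2-KB)/2}\le q^{-q/8}\le q^{-2K}\le\Lambda^{-2}.\qquad\square$$

For a real function $\varphi$ on sets, let $\Delta_\pi(\varphi)=\mathbb E_{\mathcal L_\pi}\varphi-\mathbb E_{\mathcal U}\varphi$. The next lemma shows that no fixed function detects the hidden curves.

**Lemma 6.** *For every $\varphi$, we have $\mathbb E_\pi[\Delta_\pi(\varphi)^2]\le\Lambda^{-1}\,\mathbb E_{\mathcal U}[\varphi^2]$.*

*Proof.* By Jensen's inequality we may fix $U$ and regard $\varphi$ as a function of $u\in\mathbb F_q^U$. We may also subtract its mean. The left side is then $\mathbb E[\varphi(u)\varphi(u')]$, where $u$ and $u'$ come from independent polynomials $e,e'$ and the same random $\pi$.

Condition on $e$ and $e'$. The pairs $(u_t,u'_t)$ are independent across $t$. Each is a uniform pair of equal elements if $e(t)=e'(t)$, and a uniform pair of distinct elements otherwise. The transition from $u_t$ to $u'_t$ fixes constants and multiplies mean-zero functions by $\lambda_t$, where $\lambda_t=1$ in the first case and $\lambda_t=-1/(q-1)$ in the second. Expanding $\varphi$ in the additive characters of $\mathbb F_q^U$ gives

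$$\mathbb E[\varphi(u)\varphi(u')]=\sum_{v\ne0}\hat\varphi(v)^2\;\mathbb E\prod_{t:\,v_t\ne0}\lambda_t .$$

The difference $e-e'$ is a uniform polynomial of degree less than $K$. So the $\lambda_t$ are $K$-wise independent, with $\mathbb E\lambda_t=0$ and $\mathbb E|\lambda_t|=2/q$. A nonempty product of at most $K$ of them has mean zero. In a longer product, keep $K$ factors and bound the others by 1 in absolute value. Its mean is at most $(2/q)^K$, and Parseval's identity finishes the proof. □

For the rest of the section, fix $\gamma\in(0,1/4)$ and take $K=\lceil n^\gamma\rceil$ and $B=\lfloor\sqrt{q/(16K)}\rfloor$. Then $B=n^{1/4-\gamma/2-o(1)}$, so for large $q$,

$$B/2\ge n^{1/4-\gamma},\qquad\Lambda^{1/4}\ge2^{n^\gamma}. \tag{6}$$

### 3.2. Statistical query algorithms

A statistical query algorithm (Kearns, 1998) accesses the training data by asking for expectations $\mathbb E[\varphi(S,f(S))]$ of functions with values in $[-1,1]$. Each answer is correct to within a tolerance $\tau$. This covers, for example, training a scorer on approximate population gradients. After training, we let the algorithm see the candidates in full and compute without limit.

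**Theorem 2.** *For all large $n$ of the form $q^2w$, no algorithm making at most $2^{n^\gamma}$ statistical queries of tolerance $2^{-n^\gamma}$ achieves ratio $n^{1/4-\gamma}$ in DOPS for $\mathcal B$, even with $m=2$ and $\epsilon=\delta=1/10$.*

*Proof.* Use $f_\pi$ and $\mathcal D_\pi=\frac12\mathcal U+\frac12\mathcal L_\pi$. By (6), we may allow $\Lambda^{1/4}$ queries of tolerance $\tau=\Lambda^{-1/4}$. The oracle answers a query $\varphi$ with the reference value

$$\tfrac12\mathbb E_{\mathcal U}[\varphi(S,\mathrm{hi})]+\tfrac12\mathbb E_{\mathcal U}[\varphi(S,\mathrm{lo})]$$

whenever this is a valid answer, and with the true value otherwise. By Lemma 5, the reference value is off by at most $\Lambda^{-2}+\frac12|\Delta_\pi(\varphi(\cdot,\mathrm{lo}))|$. It is therefore valid when $|\Delta_\pi(\varphi(\cdot,\mathrm{lo}))|\le\tau$.

Fix the algorithm's coins, and consider the run in which all answers are reference values. Its queries and its final selection rule do not depend on $\pi$. Let $\psi(S)$ be the probability that this rule selects the position of $S$ when $S$ is paired, in random order, with an independent draw from $\mathcal U$. By symmetry, $\mathbb E_{\mathcal U}\psi=1/2$.

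By Lemma 6 and Chebyshev's inequality, a fixed function bounded by 1 has $|\Delta_\pi|>\tau$ with probability at most $\Lambda^{-1/2}$. Apply this to $\psi$ and to every query. With probability $1-o(1)$ over $\pi$, the actual run is the reference run and $\mathbb E_{\mathcal L_\pi}\psi\ge1/2-\tau$.

With probability $1/2$, one candidate comes from each component of $\mathcal D_\pi$. By Lemma 5 and (6), the algorithm thus fails with overall probability at least $1/4-o(1)$. For some $\pi$, this exceeds $\epsilon+\delta$. □

### 3.3. Linear scores over arbitrary features

The algorithm of Rosenfeld et al. (2018) selects the candidate that maximizes a score $\langle\theta,\phi(S)\rangle$. For such a rule to be $\alpha$-approximate on every pair, however ties are broken, the features must have the following property. It is much weaker than representing $f$ itself.

**Definition 3.** *A map $\phi:2^{[n]}\to\mathbb R^r$ **$\alpha$-linearizes** $\mathcal F$ if for every $f\in\mathcal F$ there is a $\theta$ such that $f(S)>\alpha f(S')$ implies $\langle\theta,\phi(S)\rangle>\langle\theta,\phi(S')\rangle$.*

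We use a theorem of Forster (2002): given a finite family of at least $r'$ vectors in $\mathbb R^{r'}$, any $r'$ of which are linearly independent, there is an invertible linear map after which the normalized vectors have second moment matrix $I/r'$. We apply it in the manner of Razborov & Sherstov (2010).

**Theorem 3.** *For all large $n$ of the form $q^2w$, any map that $n^{1/4-\gamma}$-linearizes $\mathcal B$ has dimension greater than $2^{n^\gamma}$.*

*Proof.* Put $r'=r+1$. By (6), it suffices to show $r'\ge\sqrt\Lambda/3$. The distribution $\mathcal U$ is uniform on more than $\sqrt\Lambda$ sets, so we may assume that there are at least $r'$ of them.

For each $\pi$, some threshold strictly separates the scores of sets of value $\mathrm{hi}$ from those of value $\mathrm{lo}$. Absorbing the threshold into one more coordinate gives vectors $\theta_\pi,\phi_S\in\mathbb R^{r'}$ whose inner product is positive in the first case and negative in the second.

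These inequalities are strict, so we may perturb the $\phi_S$ into general position. Apply Forster's map to the $\phi_S$ and its inverse transpose to the $\theta_\pi$, and normalize all vectors. The signs are preserved, and for every $\pi$,

$$\mathbb E_{S\sim\mathcal U}\langle\theta_\pi,\phi_S\rangle^2=1/r' .$$

Let $\nu_\pi$ be the density of $\mathcal L_\pi$ with respect to $\mathcal U$, and define

$$J=\mathbb E_\pi\mathbb E_{S\sim\mathcal U}\Big[\big(\mathbb 1\{f_\pi(S)=\mathrm{hi}\}-\nu_\pi(S)\big)\langle\theta_\pi,\phi_S\rangle\Big].$$

The term with $\nu_\pi$ contributes nonnegatively, since $\nu_\pi$ is supported on sets of value $\mathrm{lo}$. On sets of value $\mathrm{hi}$, the inner product lies in $(0,1]$ and is at least its square. Lemma 5 therefore gives $J\ge1/r'-\Lambda^{-2}$.

On the other hand, replacing the indicator by 1 changes $J$ by at most $\Lambda^{-2}$. Writing superscripts for coordinates, the Cauchy–Schwarz inequality and Lemma 6 give

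$$J-\Lambda^{-2}\le-\sum_{j=1}^{r'}\mathbb E_\pi\big[\theta_\pi^j\,\Delta_\pi(\phi^j)\big]\le\Big(\sum_j\mathbb E_\pi\Delta_\pi(\phi^j)^2\Big)^{1/2}\le\Lambda^{-1/2}.$$

Hence $1/r'\le\Lambda^{-1/2}+2\Lambda^{-2}\le3\Lambda^{-1/2}$. □

## 4. Conclusions

The equivalence between optimization and learning leaves open which parametric classes can be handled efficiently. We have shown that a short description and good optimization properties are not enough. For entropy functions, polynomially many samples identify an almost optimal candidate, yet under Ring-LWE every efficient algorithm loses a polynomial factor. For binary rank functions, statistical query algorithms and linear scores lose nearly $n^{1/4}$ unconditionally.

Three questions remain. The exponent in Theorem 1 is small, and we do not know the best one. For $\mathcal B$, our bounds do not cover all efficient algorithms. Lemma 1 would extend them if the hidden curves of Section 3.1 are pseudorandom, but we cannot derive this from a standard assumption. Finally, our constructions do not apply to coverage functions with unknown cover sets or to Gaussian entropies, and we do not know whether these admit an efficient constant ratio.
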